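\documentclass{article}
\usepackage{amsmath,amssymb}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\M{\mathcal{M}}
\def\B{\mathcal{B}}
\def\jj{\mathrm{j}}
\DeclareMathOperator{\Real}{Re}

\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}

\title{Random EPI Revisited: Restricted Isometry through Pairwise Coherence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Davies, Puy, Vandergheynst and Wiaux showed that random echo-planar subsampling is a restricted isometry on the Bloch response model when the chords of the model are sufficiently flat. We give a short proof of their theorem in which the probabilistic step involves no image, only two chords at a time. The isometry error is a sum of correlations between pairs of chords, each correlation is a linear sum of random phases, and the Cauchy--Schwarz inequality adds them up. The resulting condition has explicit constants and no longer depends on the number of voxels.
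\end{abstract}

\noindent\textbf{Index Terms:} compressed sensing, MR fingerprinting, restricted isometry, coherence, aliasing.

\section{Introduction}

In \cite{DPVW-short}, Davies \emph{et al.} give a compressed sensing account of Magnetic Resonance Fingerprinting \cite{Ma}. Their recovery guarantee rests on one theorem, a Restricted Isometry Property (RIP) for random Echo-Planar Imaging (EPI). For $N$ voxels, an undersampling factor $p$, and a response cone of dimension $d_\B$ with chord flatness $\lambda$, it gives the RIP with constant $\delta$ and probability at least $1-\eta$ once
\begin{equation}
\label{eq: original}
\lambda^{-2} \geq C \delta^{-2} p^2 d_\B \log (N/\delta\eta),
\end{equation}
where $C$ does not depend on $p$, $N$, $d_\B$, $\delta$ or $\eta$.

The only earlier proof known to us is in the companion paper \cite{DPVW-long}. It has four stages:\footnote{We outline that proof from memory. Nothing below relies on it.} (1) the image is split into $N/p$ groups of $p$ aliased voxels; (2) the measured energy of a fixed group is shown to concentrate, using a Chernoff bound; (3) this is extended through a net to all normalized differences of groups, a set of dimension about $2pd_\B$; and (4) a further union bound is taken over the groups.

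Here we observe that the groups need not be analyzed at all. A factor $p^2$ is exactly the cost of making every \emph{pairwise} interference smaller than $\delta/p$, and \eqref{eq: original} already pays for it. Since all voxels share the same chords and the same random shifts, one estimate on pairs of chords serves the whole image. This dispenses with the concentration lemma for the energy, with the $p$-fold product model and its dimension count, and with the union bound over the image. It also replaces $N$ by $p$ in \eqref{eq: original}.

The tools are classical. Passing from coherence to the RIP is the Gershgorin argument \cite{FR}, which Haupt \emph{et al.} \cite{Haupt} combined with Hoeffding's inequality for sparse vectors and Toeplitz matrices. The fact that shifting a $k$-space lattice modulates the phases of the aliased copies underlies the UNFOLD method \cite{UNFOLD}. Like \cite{DPVW-long}, we use a net in the manner of \cite{BDDW}, but only for the chords of a single voxel. The one result we quote is Hoeffding's inequality. We finish with two examples that clarify what ``dimension'' means in the theorem.

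\section{The excitation response}

\subsection{The response cone and its chords}

We follow the notation of \cite{DPVW-short}. Let $\B \subset \C^{1\times L}$ be the set of responses of a voxel of unit proton density to $L$ excitation pulses. An image sequence is a matrix $X \in (\R_+\B)^N \subset \C^{N\times L}$, with rows $X_{i,:}$ indexed by voxels and columns $X_{:,t}$ indexed by read times. We write $\langle u,v\rangle = \sum_t u_t\overline{v_t}$ and $\jj = \sqrt{-1}$. For matrices, $\|\cdot\|_2$ is the Frobenius norm.

The \emph{chords} are the nonzero elements of $\R_+\B-\R_+\B$. We denote the set of unit norm chords by $S$. Note that $S=-S$, and that every chord is a positive multiple of an element of $S$.

\subsection{Flatness and dimension}

Only two features of $S$ will matter: how evenly its elements are spread in time, and how many of them can be told apart at a given resolution.

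\begin{Definition}
The \emph{flatness} of the chords is $\lambda := \sup_{u\in S}\|u\|_\infty$. An \emph{$\epsilon$-net} is a subset of $S$ having a point within Euclidean distance $\epsilon$ of each element of $S$. The least size of an $\epsilon$-net is denoted by $n(\epsilon)$.
\end{Definition}

Dimension is understood in the covering sense, as is usual for stable embeddings (see, \emph{e.g.}, \cite{PDG}). A chord has two endpoints, so for a cone of dimension $d_\B\geq 1$ this means that
\begin{equation}
\label{eq: dimension}
n(\epsilon) \leq (K/\epsilon)^{2d_\B}, \qquad 0<\epsilon\leq 1,
\end{equation}
for some covering constant $K\geq 1$. The statement in \cite{DPVW-short} does not display this constant. In Section~\ref{sec: examples} we check that \eqref{eq: dimension} is automatic for a smoothly embedded cone with a compact parameter set, with $d_\B$ its ordinary dimension, and that $C$ in \eqref{eq: original} must be allowed to depend on $K$.

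\section{Random EPI}

\subsection{Subsampling and the RIP}

Let $N=pM$ with $p\geq2$, since for $p=1$ the sampling is an exact isometry. Voxels and frequencies are indexed modulo $N$, and $F$ is the unitary Fourier matrix, $F_{k,i}=N^{-1/2}e^{-2\pi\jj ki/N}$. The matrix $P(\zeta)$ keeps the $M$ frequencies $k\equiv\zeta \pmod p$. The random EPI operator is defined by
\begin{equation}
h(X)_{:,t} = P(\zeta_t)FX_{:,t}, \qquad t=1,\ldots,L,
\end{equation}
where the shifts $\zeta_t$ are independent and uniform on $\{0,\ldots,p-1\}$. As $N/M=p$, the RIP with constant $\delta$ reads
\begin{equation}
\label{eq: RIP}
\bigl|\, p\|h(Z)\|_2^2-\|Z\|_2^2 \,\bigr| \leq \delta\|Z\|_2^2
\quad\text{for all } Z\in(\R_+\B)^N-(\R_+\B)^N .
\end{equation}

\begin{Theorem}[RIP for random EPI]
\label{th: main}
Let $\delta,\eta\in(0,1)$ and $\epsilon=\delta/(3p)$. For any cone $\R_+\B$ with chord flatness $\lambda$, property \eqref{eq: RIP} holds with probability at least $1-\eta$ provided that
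\begin{equation}
\label{eq: net condition}
\lambda^{-2} \geq 18\,\delta^{-2}p^2\log\bigl(p\,n(\epsilon)^2/\eta\bigr).
\end{equation}
In particular, for a cone of dimension $d_\B$ it suffices that
\begin{equation}
\label{eq: dimension condition}
\lambda^{-2} \geq C\delta^{-2}p^2d_\B\log(p/\delta\eta), \qquad C=18\,\bigl(5+4\log_2 (3K)\bigr).
\end{equation}
\end{Theorem}

Since $p\leq N$, condition \eqref{eq: original} with this $C$ implies \eqref{eq: dimension condition}, so this contains Theorem~1 of \cite{DPVW-short}.

\subsection{Proof via pairwise coherence}
\label{sec: proof}

Put $\omega=e^{2\pi\jj/p}$ and let $W=\operatorname{diag}(\omega^{\zeta_1},\ldots,\omega^{\zeta_L})$, a unitary matrix.

\medskip\noindent\emph{The error is a sum over pairs.}
The sum $\sum_{r=0}^{p-1}\omega^{r(\zeta-k)}$ equals $p$ if $k\equiv\zeta \pmod p$, and $0$ otherwise. Shifting $x\in\C^N$ by $rM$ multiplies $(Fx)_k$ by $\omega^{-rk}$. So, by Parseval's identity,
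\[
p\|P(\zeta)Fx\|_2^2
=\sum_{r=0}^{p-1}\omega^{r\zeta}\sum_k\omega^{-rk}|(Fx)_k|^2
=\sum_{r=0}^{p-1}\omega^{r\zeta}\sum_i x_{i-rM}\overline{x_i}.
\]
Summing over the columns of any $Z\in\C^{N\times L}$, separating the term $r=0$ and taking real parts, we get
\begin{equation}
\label{eq: pairs}
p\|h(Z)\|_2^2-\|Z\|_2^2=\sum_{r=1}^{p-1}\sum_i\Real\langle Z_{i-rM,:}W^r,\,Z_{i,:}\rangle .
\end{equation}

\noindent\emph{Every pair is incoherent.}
Hoeffding's inequality \cite{Hoeffding} states that independent real variables $\xi_t$ with mean zero and $|\xi_t|\leq a_t$ satisfy $\Pr(\sum_t\xi_t>\epsilon)\leq\exp(-\epsilon^2/(2\sum_ta_t^2))$. Fix $u,v\in S$ and $1\leq r<p$. The variables $\xi_t=\Real(\omega^{r\zeta_t}u_t\overline{v_t})$ are independent, have mean zero because $\omega^r\neq1$, and satisfy $|\xi_t|\leq\lambda|v_t|$. Hence, by \eqref{eq: net condition},
\[
\Pr\bigl(\Real\langle uW^r,v\rangle>\epsilon\bigr)\leq e^{-\epsilon^2/(2\lambda^2)}\leq\frac{\eta}{p\,n(\epsilon)^2}.
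\]
With probability at least $1-\eta$ we therefore have $\Real\langle uW^r,v\rangle\leq\epsilon$ for all $1\leq r<p$ and all $u,v$ in a fixed $\epsilon$-net of size $n(\epsilon)$. As $W$ is unitary, replacing arbitrary $u,v\in S$ by their nearest net points changes $\langle uW^r,v\rangle$ by at most $2\epsilon$. Using also $S=-S$, we obtain
\begin{equation}
\label{eq: coherence}
|\Real\langle uW^r,v\rangle|\leq3\epsilon=\delta/p
\quad\text{for all } u,v\in S,\ 1\leq r<p .
\end{equation}

\noindent\emph{Adding up.}
Each row of a matrix $Z$ as in \eqref{eq: RIP} is a chord or zero. So \eqref{eq: pairs}, \eqref{eq: coherence} and the Cauchy--Schwarz inequality give
\[
\bigl|\,p\|h(Z)\|_2^2-\|Z\|_2^2\,\bigr|
\leq\frac{\delta}{p}\sum_{r=1}^{p-1}\sum_i\|Z_{i-rM,:}\|_2\|Z_{i,:}\|_2
\leq\delta\|Z\|_2^2 ,
\]
which is the RIP. Finally, \eqref{eq: dimension condition} implies \eqref{eq: net condition}: with $\ell=\log(p/\delta\eta)\geq\log2$, the bound \eqref{eq: dimension} yields
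\[
\log\bigl(p\,n(\epsilon)^2/\eta\bigr)\leq\ell+4d_\B\bigl(\ell+\log(3K)\bigr)\leq\bigl(5+4\log_2(3K)\bigr)d_\B\,\ell .
\tag*{$\square$}
\]

\subsection{Image size and 2D sampling}

The event \eqref{eq: coherence} does not mention the image, so a good sequence of shifts works for all image sizes divisible by $p$ at once. It also works for the 2D scheme of \cite{DPVW-short}. There the image is $N_1\times N_2$, with $p$ dividing $N_2$, and we keep the lines $k_2\equiv\zeta_t \pmod p$. The derivation of \eqref{eq: pairs} is unchanged if $k_2$ replaces $k$ in the powers of $\omega$ and $i-rM$ is read as $(i_1,\,i_2-rN_2/p)$.

\section{Examples}
\label{sec: examples}

The proof is complete. This section only concerns the reading \eqref{eq: dimension} of the hypothesis on the dimension.\footnote{One could instead assume that the normalized differences of groups of $p$ voxels are covered by $(K/\epsilon)^{2pd_\B}$ balls of radius $\epsilon$. Theorem~\ref{th: main} handles this too. A maximal subset of $S$ with mutual distances greater than $\epsilon$ is an $\epsilon$-net. Its $p$-tuples, divided by $\sqrt p$, are normalized group differences more than $\epsilon/\sqrt p$ apart. Thus $n(\epsilon)\leq(2K\sqrt p/\epsilon)^{2d_\B}$, and inserting this in \eqref{eq: net condition} only changes the numerical constants in $C$.}

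\subsection{Smooth response cones}

In \cite{DPVW-short}, $\B=B(\M)$ for a smooth map $B$, and $f(\rho,\theta)=\rho B(\theta)$ is an embedding for $\rho>0$. Let the parameter set $\M\subset\R^{d_\B-1}$ be compact, and extend $B$ smoothly to $\R^{d_\B-1}$. We verify \eqref{eq: dimension} by the familiar device of completing the chords with tangent vectors. Consider the smooth map
\[
g(\theta,w,s)=\int_0^1 Df\bigl((1,\theta)+\tau sw\bigr)\,w\,d\tau
\]
on the compact set $Q\subset\R^{2d_\B}$ defined by $\theta\in\M$, $\|w\|_2=1$, $s\geq0$ and $(1,\theta)+sw\in[0,1]\times\M$.

For $s>0$ we have $sg=f((1,\theta)+sw)-f(1,\theta)$. This is nonzero, since $f$ is injective for $\rho>0$ and $f(0,\cdot)=0\neq B(\theta)$. For $s=0$ we have $g=Df(1,\theta)w\neq0$. Hence $g/\|g\|_2$ is Lipschitz on $Q$. Dividing a chord by the larger of its two densities shows that $S$ lies in the images of $Q$ under $\pm g/\|g\|_2$. A cubic grid on $Q$ therefore splits $S$ into at most $(K/\epsilon)^{2d_\B}$ pieces of diameter at most $\epsilon$, with $K$ independent of $\epsilon$. One point from each nonempty piece forms an $\epsilon$-net.

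\subsection{A flat cone without the RIP}

List the sign vectors in $\{\pm1\}^{L}$ as $\sigma_1,\ldots,\sigma_{2^L}$, let $\mathbf 1$ be the all-ones vector, and take
\[
\B=\{\mathbf 1\}\cup\{\mathbf 1+\jj\,2^{-m}\sigma_m : 1\leq m\leq 2^L\}.
\]
The cone is a finite union of rays, so its dimension is one.

Its chords are flat. A chord within one ray has entries of equal modulus. Any other chord is, up to sign, $u=a(\mathbf 1+\jj s\sigma)-a'(\mathbf 1+\jj s'\sigma')$ with $a,a'\geq0$ and $0\leq2s'\leq s\leq1/2$. Let $b=\min_t|u_t|$. The real and imaginary parts of a smallest entry give $|a-a'|\leq b$ and $as-a's'\leq b$. Therefore
\[
a's'\leq a'(s-s')=(as-a's')+(a'-a)s\leq 3b/2,
\]
and $\|u\|_\infty\leq|a-a'|+as+a's'\leq5b$. It follows that $\lambda\leq5L^{-1/2}$.

However, $\jj\sigma$ is a chord for every sign vector $\sigma$. For $p=2$ the diagonal of $W$ consists of signs, so we may take $Z_{0,:}=\jj\mathbf 1$, $Z_{M,:}=-\jj\mathbf 1W$, and all other rows zero. Then \eqref{eq: pairs} gives $h(Z)=0$. The RIP thus fails for every sequence of shifts, although $\lambda^{-2}\geq L/25$ is as large as we please. No proof of \eqref{eq: original} can therefore make $C$ independent of the covering constant.

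\section{Conclusions}

We have derived the RIP for random EPI from a single property of the sampling shifts: modulating any chord by the aliasing phases leaves it almost orthogonal to every chord. The elements of the proof were Parseval's identity, one application of Hoeffding's inequality on a net, and the Cauchy--Schwarz inequality. The condition obtained is that of \cite{DPVW-short} with the image size removed.

The argument also places the factor $p^2$ in a familiar setting, as the quadratic cost of bounding a restricted isometry constant by a coherence. Any improvement on it would have to use cancellation between the terms of \eqref{eq: pairs}, which we have not attempted.

\end{document}
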